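# Inverse Optimal Control for Linear Quadratic Tracking: Identifiability from a Single Trajectory with Process Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much state and input data is needed to recover the two weight matrices and the target state of a finite-horizon linear quadratic tracker. The plant is known and controllable, with $n$ states, $p$ independent inputs and an invertible state matrix. The existing identifiability theorem requires $n+1$ trajectories. It is shown that any number $M\ge1$ suffices almost surely, provided that the initial states and the process noise have a joint density and the horizon exceeds an explicit bound. The data then determine the policy. Unless the problem splits into independent subproblems, they also determine the weights up to scale and the target modulo the kernel of the state weight. For fixed $p$, and plants of controllability index $\lceil n/p\rceil$ that admit a non-splitting cost, the shortest sufficient horizon is $n^2/(2Mp)+O(n)$. Without process noise, $n-p$ trajectories never determine a cost with a positive definite state weight. An error bound under observation noise and an application to multi-agent topology identification are also given.

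## 1 Introduction

Inverse optimal control (IOC) seeks the cost behind an observed optimal behavior and goes back to Kalman [1]. Over a finite horizon the optimal gain changes at every step. Identifiability is therefore usually proved by first recovering each gain, which takes many trajectories.

For the discrete-time regulator with $R=I$ and no process noise, [2] shows that $n$ trajectories with independent states suffice. An unknown input weight is treated in [3]. With process and observation noise of known covariance, [4] obtains consistency as the number of trajectories grows. For linear quadratic tracking (LQT) with an unknown target, Li, Yu, Fang and Chen [5, Theorem 1] require the augmented states to have rank $n+1$ at every time, and hence at least $n+1$ trajectories. Later work removes the knowledge of the dynamics, in discrete time [6] and in continuous time [7], the latter under $n$ independent initial states. Exact conditions are available for receding-horizon control, where all samples follow one policy [8]. The methods of [2, 9, 10] accept fewer trajectories if a data matrix passes a rank test, but they concern trajectories without process noise. It appears to be unknown whether the weights and the target can be recovered from fewer than $n+1$ trajectories with process noise.

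This paper answers that question by counting dimensions, in the spirit of Sontag's theorem on generic experiments [11]. That theorem does not apply directly. Each gain is probed only $M$ times, and two different costs may share their gains at most time steps. The main work is to bound the dimension of the set of costs whose gains differ from the true ones by matrices of prescribed ranks.

The contributions, all under Assumptions 1–2 below, are as follows.

(i) The rank condition of [5, Theorem 1] is removed. If the initial states and the noise have a joint density, an explicit horizon suffices for every cost and every $M\ge1$ (Theorem 1).

(ii) Lower bounds are proved (Theorem 2). For plants of minimal controllability index that admit a non-splitting cost, they match the leading term of the horizon when $p$ is fixed. They match it within a factor of 13 for all $n,p,M$ when $Q$ is known to be positive definite (Corollary 1). For generic single-input problems, the threshold is located to within one step (Proposition 1).

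(iii) Under the same data requirements, a least-squares estimate over a compact parameter set is Lipschitz stable for non-splitting costs (Theorem 3). One sufficiently long trajectory also identifies the topology and intents in the multi-agent model of [5] (Corollary 2).

*Notations:* $\mathbb S^n$, $\mathbb S^n_+$ and $\mathbb S^n_{++}$ are the symmetric, positive semi-definite and positive definite matrices. $\operatorname{Im}$ denotes the column space. For $y\in\mathbb R^n$, $\bar y=[y^\top\ 1]^\top$. A *window* is a set of consecutive time indices. Dimensions of sets are semialgebraic dimensions.

## 2 Problem Formulation

Consider the LQT problem

$$
\min\ \mathbb E\sum_{k=0}^{K}\big[(x_{k+1}-d)^\top Q(x_{k+1}-d)+u_k^\top Ru_k\big],\qquad x_{k+1}=Ax_k+Bu_k+w_k, \tag{1}
$$

with $x_k,d\in\mathbb R^n$ and $u_k\in\mathbb R^p$. Write $q=-Qd$ and $\theta=(Q,R,q)$.

**Assumption 1.** $Q\in\mathbb S^n_+$ and $R\in\mathbb S^p_{++}$.

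**Lemma 1** ([12]). *For independent zero-mean noise of finite variance, the optimal policy is $\pi_k(\theta,x)=\Psi_kx+\psi_k$, where*

$$
\begin{aligned}
[\Psi_k\ \ \psi_k]&=-(R+B^\top P_{k+1}B)^{-1}B^\top[P_{k+1}A\ \ \eta_{k+1}],\\
P_k&=Q+A^\top P_{k+1}(A+B\Psi_k),\\
\eta_k&=q+A^\top(P_{k+1}B\psi_k+\eta_{k+1}),
\end{aligned}\tag{2}
$$

*with $P_{K+1}=Q$ and $\eta_{K+1}=q$. All $P_k$ belong to $\mathbb S^n_+$.*

**Assumption 2.** $(A,B)$ is known and controllable, $A$ is invertible, and $B$ has full column rank.

The controllability index $\nu\le n$ is the least integer for which $[B\ \cdots\ A^{\nu-1}B]$ has rank $n$.

**Assumption 3.** The initial states $x_{0,i}$ and the noise vectors $w_{k,i}$, for $0\le k<K$ and $1\le i\le M$, have a joint Lebesgue density.

The density need not be known. Independent nondegenerate Gaussian vectors are an example.

**Problem 1.** Given $M$ trajectories with $u_{k,i}=\pi_k(\theta,x_{k,i})$ for $0\le k\le K$, find every $\hat\theta$ satisfying Assumption 1 such that $u_{k,i}=\pi_k(\hat\theta,x_{k,i})$ for all $k,i$.

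Formula (2) makes sense for every $q\in\mathbb R^n$, so the solutions are sought in the slightly larger classes

$$
\Theta_\kappa=\{(Q,R,q)\in\mathbb S^n_+\times\mathbb S^p_{++}\times\mathbb R^n:\ \dim\ker Q\le\kappa\}.
$$

The class $\Theta=\Theta_n$ carries no prior information, while $\Theta_0$ means that $Q$ is known to be positive definite. Set

$$
\ell_\kappa=\nu+1+\min\{n,\kappa+1\},\qquad n_\theta=\frac{n(n+3)}2+\frac{p(p+1)}2-1 .
$$

Thus $\ell_n\le2n+1$ and $\ell_0=\nu+2$. The number $n_\theta$ counts the parameters modulo scale.

**Definition 1.** The cost *splits* if $\mathbb R^p=\mathcal U_1\oplus\mathcal U_2$ with nonzero subspaces such that $u_1^\top Ru_2=0$ and $(A^iBu_1)^\top QA^jBu_2=0$ for all $u_1\in\mathcal U_1$, $u_2\in\mathcal U_2$ and $i,j\ge0$.

**Remark 1.** This is a discrete-time form of the product structure of Jean and Maslovskaya [13]. It cannot occur when $p=1$.

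No amount of data determines a splitting cost up to scale. Indeed, the spaces $\mathcal X_a=\sum_jA^jB\,\mathcal U_a$, $a=1,2$, are $Q$-orthogonal and span $\mathbb R^n$. Hence $Q=Q_1+Q_2$ with $Q_a\in\mathbb S^n_+$, $Q_1\mathcal X_2=0$ and $Q_2\mathcal X_1=0$. Likewise $R=R_1+R_2$. The noise-free cost is then a sum of two terms that depend on separate input components, so $(Q_1+2Q_2,R_1+2R_2,d)$ has the same policy.

Non-splitting takes the place of condition (ii) in [5, Theorem 1], which does not exclude this ambiguity (see Section 6).

## 3 Identifiability analysis

**Theorem 1.** *Let Assumptions 1–3 hold, let $\theta\in\Theta_\kappa$ and $M\ge1$, and suppose that*

$$
K+1\ \ge\ (\nu+1)\Big\lceil\frac{n+6p}{2M}\Big\rceil+\ell_\kappa\Big\lceil\frac{p(p+1)}{2M}\Big\rceil \tag{3a}
$$

*or*

$$
K+1\ \ge\ \ell_\kappa\Big\lceil\frac{n+p+1}{M}\Big\rceil . \tag{3b}
$$

*Then, with probability one, every solution $\hat\theta\in\Theta_\kappa$ of Problem 1 has the same policy as $\theta$. If the cost does not split, every such solution satisfies*

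$$
\hat Q=\alpha Q,\qquad \hat R=\alpha R,\qquad \hat q=\alpha q
$$

*for some $\alpha>0$. In particular, $-\hat Q^\dagger\hat q=d$ whenever $d\in\operatorname{Im}Q$.*

The theorem is global, and no genericity is assumed of $(A,B)$ or $\theta$. Its proof needs a reformulation and three lemmas.

### 3.1 Reformulation in reversed time

Let $t=K-k$, and define

$$
\bar A=\begin{bmatrix}A&0\\0&1\end{bmatrix},\qquad \bar B=\begin{bmatrix}B\\0\end{bmatrix},\qquad \bar Q=[Q\ \ q].
$$

Starting from $\bar\Pi_{-1}=0$, define for all $t\ge-1$

$$
G_t=R^{-1}B^\top\bar\Pi_t,\qquad \bar F_t=(I+\bar BG_t)^{-1}\bar A,\qquad \bar\Pi_{t+1}=\bar Q+A^\top\bar\Pi_t\bar F_t . \tag{4}
$$

Let $\Pi_t$ and $F_t$ be the leading $n\times n$ blocks of $\bar\Pi_t$ and $\bar F_t$.

By (2), $u=\pi_k(\theta,x)$ is equivalent to $Ru+B^\top(P_{k+1}y+\eta_{k+1})=0$, where $y=Ax+Bu$. Induction therefore gives $\bar\Pi_t=[P_{k+1}\ \eta_{k+1}]$, and the policy reads $u=-G_t\bar y$ with $\bar y=\bar F_t\bar x$. The matrix $\bar F_t$ exists and is invertible because

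$$
\det(I+\bar BG_t)=\det(R+B^\top\Pi_tB)/\det R>0 .
$$

Put $y_{t,i}=Ax_{K-t,i}+Bu_{K-t,i}$, and let hats mark quantities computed from $\hat\theta$. Then $\hat\theta$ solves Problem 1 if and only if

$$
(\hat G_t-G_t)\,\bar y_{t,i}=0,\qquad 0\le t\le K,\quad 1\le i\le M. \tag{5}
$$

The maps from the initial states and noises to the states, and from the states to the $y_{t,i}$, are affine bijections. So the $y_{t,i}$ have a joint density under Assumption 3.

The quantities in (4) are rational in $\theta$, with no poles on $\Theta$. Let $J_t=(R+B^\top\Pi_tB)^{-1}B^\top\Pi_t$, so that $F_t=(I-BJ_t)A$. The derivatives in a direction $\delta\theta=(\delta Q,\delta R,\delta q)$ satisfy $\delta\bar\Pi_{-1}=0$ and

$$
\begin{aligned}
\delta G_t&=R^{-1}(B^\top\delta\bar\Pi_t-\delta R\,G_t),\\
\delta\bar\Pi_{t+1}&=\delta\bar Q+A^\top\delta\bar\Pi_t\bar F_t-A^\top J_t^\top R\,\delta G_t\bar F_t\\
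&=\delta\bar Q+F_t^\top\delta\bar\Pi_t\bar F_t+A^\top J_t^\top\delta R\,G_t\bar F_t .
\end{aligned}\tag{6}
$$

The last line shows that this recursion is uniquely solvable in both time directions.

Finally, for any $\theta'=(Q',R',q')\in\mathbb S^n\times\mathbb S^p\times\mathbb R^n$, consider the linear equations

$$
\bar\Pi'_{t+1}=\bar Q'+A^\top\bar\Pi'_t\bar F_t, \tag{7a}
$$

$$
B^\top\bar\Pi'_t=R'G_t . \tag{7b}
$$

Recursion (7a) is also uniquely solvable in both directions.

### 3.2 Properties of the gain sequence

The first lemma shows that any window of $\ell_\kappa$ gains, wherever it lies, determines the whole sequence.

**Lemma 2.** *Let $\theta\in\Theta_\kappa$, and let $\mathcal I$ be a window of $\ell_\kappa$ nonnegative indices.*

*(i) If $\hat\theta\in\Theta$ and $\hat G_t=G_t$ on $\mathcal I$, then $\hat G_t=G_t$ for all $t$.*

*(ii) If $\delta G_t=0$ on $\mathcal I$, then $\delta G_t=0$ for all $t$.*

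*Proof.* It is first shown that a solution of (7a) which satisfies (7b) on $\mathcal I$ satisfies (7b) for all $t\ge-1$.

Define an invertible linear map $\mathcal H$ on $\mathbb R^{n+1}\times\mathbb R^n$ by

$$
v_+=\bar A^{-1}(v+\bar BR^{-1}B^\top\lambda),\qquad \lambda_+=\bar Qv_++A^\top\lambda .
$$

This is the usual Hamiltonian form of the Riccati recursion [14]. By (4), it maps the graph of $\bar\Pi_t$ onto the graph of $\bar\Pi_{t+1}$. Appending $\lambda'_+=\bar Q'v_++A^\top\lambda'$ gives an invertible map $\mathcal H'$ that sends

$$
\mathcal G_t=\{(v,\bar\Pi_tv,\bar\Pi'_tv):v\in\mathbb R^{n+1}\}
$$

onto $\mathcal G_{t+1}$. Equation (7b) says that $\mathcal C(v,\lambda,\lambda')=B^\top\lambda'-R'R^{-1}B^\top\lambda$ vanishes on $\mathcal G_t$.

Write $\mu=\min\{n,\kappa+1\}$, so that $\mathcal I=\{a,\dots,a+\mu+\nu\}$ for some $a$. Let $\mathcal V_j=\mathcal G_a+\dots+\mathcal G_{a+j}$, and let $\mathcal W_j$ be its projection onto the coordinates $(v,\lambda)$. Since $\mathcal W_{j+1}=\mathcal W_0+\mathcal H\mathcal W_j$, these spaces increase strictly until they become constant.

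The space $\mathcal W_0$ has dimension $n+1$. The space $\mathcal W_1$ is the image under $\mathcal H^{a+1}$ of the sum of the graphs of $0$ and $\bar Q$, so its dimension is at least $2n+1-\kappa$. The ambient dimension is $2n+1$. Hence $\mathcal W_{\mu+1}=\mathcal W_\mu$.

Every element of $\mathcal V_{\mu+1}$ thus differs from an element of $\mathcal V_\mu$ by some $(0,0,\lambda')\in\mathcal V_{\mu+1}$. For $0\le j<\nu$, applying $\mathcal H'$ $j$ times gives

$$
(0,0,(A^\top)^j\lambda')\in\mathcal V_{\mu+\nu}\subset\ker\mathcal C .
$$

So $B^\top(A^\top)^j\lambda'=0$ for $j<\nu$, and $\lambda'=0$. Therefore $\mathcal V_{\mu+1}=\mathcal V_\mu$. This space is invariant under $\mathcal H'$ and its inverse, so it contains every $\mathcal G_t$. The claim follows.

For (i), take $\theta'=\hat\theta$ and solve (7a) from $\bar\Pi'_a=\hat{\bar\Pi}_a$. On $\mathcal I$ one has $\hat{\bar F}_t=\bar F_t$, so $\bar\Pi'_t=\hat{\bar\Pi}_t$ and (7b) holds there. By the claim, $\hat R^{-1}B^\top\bar\Pi'_t=G_t$ for all $t$. Thus $\bar\Pi'$ obeys recursion (4) for $\hat\theta$. The graphs of $\bar\Pi'_t$ and $\hat{\bar\Pi}_t$ are propagated by the same invertible map $\hat{\mathcal H}$ and agree at $t=a$. They therefore agree for all $t$, which gives $\hat G_t=G_t$.

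For (ii), take $\theta'=\delta\theta$ and $\bar\Pi'_a=\delta\bar\Pi_a$. By (6), $\bar\Pi'_t=\delta\bar\Pi_t$ and (7b) holds on $\mathcal I$. Hence (7b) holds for all $t$, and $\bar\Pi'$ solves (6) with $\delta G_t=0$. Uniqueness gives $\bar\Pi'=\delta\bar\Pi$. ∎

The next lemma passes from the policy to the cost. It adapts the Markov parameter argument of [2, 3, 5] and is included for completeness.

**Lemma 3.** *Suppose that $\bar\Pi'_{-1}=0$, that (7a) holds, and that (7b) holds for $0\le t\le m$. With $T=R^{-1}R'$,*

$$
\bar Q'^\top A^jB=\bar Q^\top A^jB\,T,\qquad 0\le j\le m. \tag{8}
$$

*If this holds for all $m$ and the cost does not split, then $\theta'=\alpha\theta$ for some real $\alpha$.*

*Proof.* By (7a), $\bar\Pi'_t=\sum_{j=0}^t(A^\top)^j\bar Q'\bar F_{t-j}\cdots\bar F_{t-1}$, and $\bar\Pi_t$ has the same form with $\bar Q$. So (7b) reads

$$
\sum_{j=0}^t\big[B^\top(A^\top)^j\bar Q'-T^\top B^\top(A^\top)^j\bar Q\big]\bar F_{t-j}\cdots\bar F_{t-1}=0 .
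$$

Since each $\bar F_t$ is invertible, induction on $t$ gives (8).

The matrix $T$ is self-adjoint for the inner product defined by $R$. Let $u_1,u_2$ be eigenvectors with distinct eigenvalues $\alpha_1,\alpha_2$. Then $u_1^\top Ru_2=0$. By (8) and symmetry, $(A^iBu_1)^\top Q'A^jBu_2$ equals both $\alpha_1$ and $\alpha_2$ times $(A^iBu_1)^\top QA^jBu_2$, so the latter is zero. Hence the cost splits unless $T=\alpha I$. In that case (8) and controllability give $\bar Q'=\alpha\bar Q$. ∎

Lemma 3 applies to $\theta'=\hat\theta$ when $\hat G_t=G_t$, and by (6) to $\theta'=\delta\theta$ when $\delta G_t=0$.

The third lemma is the key estimate. It uses the symmetry of the Riccati solution, which is the source of the factor $1/2$ in (3a).

**Lemma 4.** *Let $\theta\in\Theta$ and $\mathcal I=\{a,\dots,a+\nu\}$ with $a\ge0$. For $t\in\mathcal I$, let $\mathcal U_t\subset\mathbb R^p$ be a subspace of dimension $r_t$, and put $\rho=\sum_{t\in\mathcal I}r_t$. Let $W$ be the space of directions $(\delta Q,0,\delta q)$ such that $\operatorname{Im}\delta G_t\subset\mathcal U_t$ on $\mathcal I$. Then*

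$$
\dim W\le\frac{\rho(\rho+1)}2+(2p+1)\rho .
$$

*Proof.* After replacing $\mathcal U_t$ by $R\,\mathcal U_t$, the constraint becomes $\operatorname{Im}(B^\top\delta\bar\Pi_t)\subset\mathcal U_t$. By (6), the matrices $X_t=\delta\Pi_t$ are symmetric and satisfy

$$
X_{t+1}=\delta Q+F_t^\top X_tF_t. \tag{9}
$$

Put $V_j=A^jB$ for $j\in\mathbb Z$, and define

$$
E(t,s)=B^\top X_tV_{s-t},\qquad s,t\in\mathcal I .
$$

The columns of $E(t,s)$ lie in $\mathcal U_t$. Let $W_j\subset W$ be the subspace on which $E(t,s)=0$ whenever $|s-t|<j$. Then $W=W_0\supset W_1\supset\dots\supset W_{\nu+1}$, and each step of this chain is bounded in turn.

*Lag zero.* Each $E(t,t)$ is symmetric with columns in $\mathcal U_t$. Hence

$$
\dim W_0-\dim W_1\le\sum_{t\in\mathcal I} r_t(r_t+1)/2 .
$$

*Lag $j$, where $1\le j\le\nu$.* Take a direction in $W_j$ and indices $t,s\in\mathcal I$ with $s-t=j$. For $t\le m\le s$, put $c_m=V_{t-m}^\top X_mV_{s-m}$. Then $c_t=E(t,s)$ and $c_s=E(s,t)^\top$. Equation (9) gives

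$$
c_{m+1}=V_{t-m-1}^\top\delta Q\,V_{s-m-1}+V_{t-m}^\top(I-BJ_m)^\top X_m(I-BJ_m)V_{s-m}.
$$

If $t<m<s$, then $E(m,t)$, $E(m,s)$ and $E(m,m)$ vanish, so the last term equals $c_m$. If $m=t$, then $E(t,t)=0$, and the last term equals $S_t^\top E(t,s)$, where

$$
S_t=I-J_tB=(R+B^\top\Pi_tB)^{-1}R
$$

is invertible. Summing over $m$ yields

$$
E(s,t)^\top=S_t^\top E(t,s)+\tau_j,\qquad \tau_j=\sum_{l=1}^jV_{-l}^\top\,\delta Q\,V_{j-l}. \tag{10}
$$

The matrix $\tau_j$ does not depend on $t$.

Using (10) for any one pair $(t_j,t_j+j)$ shows that $\tau_j$ lies in a fixed space of dimension at most $p(r_{t_j}+r_{t_j+j})$. Suppose now that $\tau_j=0$. For every pair at lag $j$, the matrix $E(s,t)$ then has columns in $\mathcal U_s$, while its transpose has columns in $S_t^\top\mathcal U_t$. It lies in a space of dimension $r_sr_t$, and its vanishing forces $E(t,s)=0$. Therefore

$$
\dim W_j-\dim W_{j+1}\le p(r_{t_j}+r_{t_j+j})+\sum_{s-t=j}r_sr_t .
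$$

Choose the pairs $(t_j,t_j+j)$ as consecutive terms of the sequence $a,\,a+\nu,\,a+1,\,a+\nu-1,\dots$. The lags are $\nu,\nu-1,\dots,1$, and each index is used at most twice. Adding all the bounds gives

$$
\dim W-\dim W_{\nu+1}\le\frac{\rho(\rho+1)}2+2p\rho .
$$

*The remaining directions.* On $W_{\nu+1}$ one has $B^\top X_tA^{a-t}[B\ \cdots\ A^\nu B]=0$, so $B^\top X_t=0$ on $\mathcal I$. At most $\rho$ further linear conditions, imposed on the last columns, give $B^\top\delta\bar\Pi_t=0$ on $\mathcal I$. It remains to show that this forces $\delta\bar Q=0$.

Let $Z$ be an $n\times(n+1)$ matrix with symmetric leading block and $B^\top Z=0$. Then $Z\bar B=0$, and so $F_t^\top Z\bar F_t=A^\top Z\bar A$ for every $t$. Hence, by (6), the difference $Y=\delta\bar\Pi_{a+1}-\delta\bar\Pi_a$ satisfies

$$
\delta\bar\Pi_{a+j+1}-\delta\bar\Pi_{a+j}=(A^\top)^jY\bar A^j,\qquad 0\le j<\nu .
$$

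Multiplying by $B^\top$ and using controllability gives $Y=0$.

Thus $Z=\delta\bar\Pi_a$ satisfies $Z=\delta\bar Q+A^\top Z\bar A$, and the constant sequence $Z$ solves (6) for all $t\ge-1$. By backward uniqueness, $Z=\delta\bar\Pi_{-1}=0$. Hence $\delta\bar Q=0$. ∎

### 3.3 Proof of Theorem 1

The following standard facts on semialgebraic sets and maps are used [15].

- An image has dimension at most that of the source, with equality for injective maps.
- The dimension of the source is at most that of the image plus the largest dimension of a fiber.
- A set of dimension $e$ contains a smooth manifold of dimension $e$.
- A set of less than full dimension is Lebesgue null.

The gains are invariant under scaling, so candidates are normalized by $\operatorname{tr}\hat R=\operatorname{tr}R$. Put $D_t=\hat G_t-G_t$. For an integer vector $r=(r_0,\dots,r_K)\ne0$, let $\mathcal S_r$ be the set of normalized $\hat\theta\in\Theta_\kappa$ with $\operatorname{rank}D_t=r_t$ for all $t$. Let $\mathcal D_r$ be its image under $\hat\theta\mapsto(D_0,\dots,D_K)$, and write $|r|=\sum_tr_t$. Only finitely many of these semialgebraic sets are nonempty. It is claimed that each nonempty one satisfies

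$$
\dim\mathcal D_r<M|r| . \tag{11}
$$

*Proof of (11) under (3b).* The horizon contains $m=\lceil(n+p+1)/M\rceil$ disjoint windows of length $\ell_\kappa$. On one of them the ranks sum to at most $|r|/m$. By Lemma 2(i), applied to two candidates, restriction to this window is injective on $\mathcal D_r$. The $p\times(n+1)$ matrices of rank $r_t$ form a set of dimension $r_t(n+1+p-r_t)\le(n+p)r_t$. Therefore

$$
\dim\mathcal D_r\le(n+p)|r|/m<M|r| .
$$

*Proof of (11) under (3a).* The horizon contains $m_1=\lceil(n+6p)/(2M)\rceil$ windows of length $\nu+1$ and $m_2=\lceil p(p+1)/(2M)\rceil$ windows of length $\ell_\kappa$, all disjoint. Among the first $m_1$, let $\mathcal I$ have the smallest rank sum $\rho$. Since $r\ne0$, Lemma 2(i) shows that each of the last $m_2$ has rank sum at least one. So $|r|\ge m_1\rho+m_2$, and

$$
M|r|\ge\frac{\rho(n+6p)}2+\frac{p(p+1)}2 . \tag{12}
$$

Map $\hat\theta\in\mathcal S_r$ to $\hat R$ together with the orthogonal projectors onto $\mathcal U_t=\operatorname{Im}D_t$, $t\in\mathcal I$. The image has dimension at most

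$$
\frac{p(p+1)}2-1+\sum_{t\in\mathcal I}r_t(p-r_t)\le\frac{p(p+1)}2-1+(p-1)\rho .
$$

Along a smooth curve in a fiber, $\hat R$ is constant and the derivative of $\hat G_t$ has its columns in $\mathcal U_t$. So Lemma 4, applied at a point of that fiber, bounds the dimension of the fiber. Adding the two bounds gives

$$
\dim\mathcal S_r\le\frac{p(p+1)}2-1+\frac{\rho(\rho+1+6p)}2 .
$$

If $\rho<n$, this is smaller than the right side of (12). If $\rho\ge n$, so is the trivial bound $\dim\mathcal S_r\le n_\theta$. Since $\dim\mathcal D_r\le\dim\mathcal S_r$, (11) follows.

*Conclusion.* Fix $D\in\mathcal D_r$. The set $\{y:D_t\bar y=0\}$ is either empty or affine of codimension $r_t$. So the data $(y_{t,i})$ satisfying (5) for this $D$ form a set of codimension at least $M|r|$. By (11), the pairs $(D,y)$ satisfying (5) form a set of dimension less than $nM(K+1)$. Its projection onto the data space is null, and so has probability zero.

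Almost surely, then, every solution has $r=0$, which means that it has the true policy. Both (3a) and (3b) imply $K+1\ge\ell_\kappa$, so Lemma 2 gives $\hat G_t=G_t$ for all $t$. In the non-splitting case Lemma 3 gives $\hat\theta=\alpha\theta$, and $\alpha>0$ because $\hat R$ is positive definite. Finally, $-\hat Q^\dagger\hat q=Q^\dagger Qd$, which equals $d$ when $d\in\operatorname{Im}Q$. ∎

**Remark 2.** If the rank condition of [5] holds, (5) gives $\hat G_t=G_t$ directly. Lemmas 2 and 3 then yield the conclusion as soon as $K+1\ge\ell_n$. This covers the horizons $K\ge2n$ considered there.

**Remark 3.** The noise need not excite every direction. Suppose that $w_k=B\omega_k$, and that the $x_{0,i}$ and $\omega_{k,i}$ have a joint density. State feedback does not change the space reachable in $\nu$ steps. Hence the $y_{t,i}$ with $t$ in any one residue class modulo $\nu$ have a joint density. Some class carries rank at least $|r|/\nu$. Using only that class in the last step of the proof gives Theorem 1 with $M$ replaced by $M/\nu$ in (3). One trajectory still suffices.

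## 4 Data requirements and estimation

### 4.1 Lower bounds

**Theorem 2.** *Let Assumptions 1–2 hold. In each of the following cases, Problem 1 has a solution that is not proportional to $\theta$.*

*(i) $K+1<\nu$, for every $\theta$ and $M$.*

*(ii) $Mp(K+1)<n_\theta$, for almost every $\theta\in\Theta_0$, with probability one under Assumption 3.*

*(iii) There is no process noise, $\theta\in\Theta_0$ and $1\le M\le n-p$, for every $K$ and all initial states.*

*If $\theta\in\Theta_0$, this solution can be taken in $\Theta_0$.*

*Proof.* (i) Choose $c\ne0$ with $c^\top A^jB=0$ for $j\le K$. The inputs do not affect $c^\top x_{k+1}$ within the horizon, so $(Q+cc^\top,R,d)$ has the same policy.

(ii) The map $(\theta,(x_{k,i}))\mapsto(\pi_k(\theta,x_{k,i}))$ is rational. Its Jacobian in $\theta$ attains its maximal rank $e\le Mp(K+1)$ outside a proper algebraic set. By Fubini's theorem, for almost every $\theta\in\Theta_0$ the data avoid this set almost surely. The constant rank theorem then gives a manifold of solutions through $\theta$ of dimension $n_\theta+1-e\ge2$.

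(iii) The $p+M\le n$ equations $c^\top B=0$ and $c^\top Ax_{K+1,i}=\gamma$ have a nonzero solution $(c,\gamma)\in\mathbb R^{n+1}$, and necessarily $c\ne0$. Put $\varphi(x)=(c^\top x-\gamma)^2$, and add $\epsilon[\varphi(x_{k+1})-\varphi(Ax_{k+1})]$ to each stage cost. (A similar telescoping modification appears in [7].)

Since $\varphi(x_{k+1})=\varphi(Ax_k)$, the total cost changes by $\epsilon[\varphi(Ax_0)-\varphi(Ax_{K+1})]$. The gradient of this change with respect to the inputs vanishes on every observed trajectory. The new parameters are

$$
\hat Q=Q+\epsilon(cc^\top-A^\top cc^\top A),\qquad \hat R=R,\qquad \hat q=q-\epsilon\gamma(c-A^\top c).
$$

For small $\epsilon\ne0$, $\hat Q$ is positive definite. The new cost is then strictly convex, so the observed inputs remain optimal. Finally, $\hat Q=Q$ would force $A^\top c=\pm c$. Together with $c^\top B=0$, this contradicts controllability. ∎

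Part (iii) shows that process noise is essential in Theorem 1 when $p<n$. It lowers the required number of trajectories from at least $n-p+1$ to one.

**Corollary 1.** *Let Assumptions 2–3 hold. Suppose that $\nu=\lceil n/p\rceil$ and that some cost does not split. Let $h^*$ be the least value of $K+1$ at which every non-splitting $\theta\in\Theta_\kappa$ is almost surely determined up to scale within $\Theta_\kappa$. Put $h_0=\max\{\nu,n_\theta/(Mp)\}$. Then $h^*\ge h_0$, and*

$$
h^*=\frac{n^2}{2Mp}+O(n),
$$

*with a constant that depends only on $p$. If $\kappa=0$, then $h^*\le13h_0$ for all $n,p,M$.*

*Proof.* The splitting costs form a closed subset of $\Theta$, because $\mathcal U_1$ ranges over compact Grassmannians and $\mathcal U_2$ is its $R$-orthogonal complement. So the non-splitting costs contain a nonempty open subset of $\Theta_0$. Theorem 2(i)–(ii) gives $h^*\ge h_0\ge n^2/(2Mp)$. The matching upper bound is (3a), with $\ell_\kappa\le2n+1$.

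For $\kappa=0$, (3b) gives

$$
h^*\le3\nu+\frac{(n+3p-1)(n+p+1)}{Mp}\le3\nu+\frac{10n_\theta}{Mp}\le13h_0 .
$$

Here $4np\le2n^2+2p^2$ was used in the middle step. ∎

The condition $\nu=\lceil n/p\rceil$ holds for generic plants. Both hypotheses of the corollary are automatic when $p=1$. In that case the lower bound is generically exact to within one step.

**Proposition 1.** *Let $p=1$, let Assumption 3 hold, and suppose that*

$$
K+1\ge\max\{n,\lceil n_\theta/M\rceil\}+1 .
$$

*Then, for almost every $(A,B,\theta)$, every solution in $\Theta$ is proportional to $\theta$ with probability one.*

*Proof.* Normalize $R=1$, so that the unknown is $\bar Q$, with $n_\theta=n(n+3)/2$ free entries. Fix $t_0\le K$ and put $\mathcal J=\{0,\dots,K\}\setminus\{t_0\}$. It is first shown that the Jacobian of $f:\bar Q\mapsto(G_t\bar y_{t,i})_{t\in\mathcal J,\,i\le M}$ has rank $n_\theta$ at some point $(A,B,\bar Q,y)$.

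Take $\bar Q=0$, $B=\mathbf 1_n$ and $A=\operatorname{diag}(a_1,\dots,a_n)$ with $1<a_1<\dots<a_n$. Set $a_{n+1}=1$. By (6), entry $l$ of $\delta G_t$ is

$$
\sum_{m=1}^n\delta\bar Q_{ml}\,g_t(a_ma_l),\qquad g_t(z)=\frac{z^{t+1}-1}{z-1}.
$$

By Descartes' rule of signs, a nontrivial combination of $s$ of the polynomials $z^{t+1}-1$ has at most $s$ positive roots. One of them is $z=1$. So, for each fixed $l$, every square submatrix of $[g_t(a_ma_l)]_{t,m}$ is nonsingular.

Suppose that $\delta G_t=0$ at $s\le n$ different times. Then each column of $\delta\bar Q$ is determined by its last $n-s$ entries. If the entries with $m,l>s$ vanish, then the columns $l>s$ vanish, and by symmetry so do the others. Hence the functionals $\delta G_t\bar y$ at these $s$ times, with $y\in\{0,e_1,\dots,e_n\}$, have rank at least $n_\theta-\beta(s)$, where

$$
\beta(s)=(n-s)(n-s+3)/2 .
$$

For $s>n$ they have rank $n_\theta$.

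The defect form of Rado's theorem [16] is now used. It states that the largest rank obtained by choosing one vector from each of $m$ finite sets is the minimum, over subfamilies, of the rank of their union plus the number of omitted sets. Here there are $M$ sets for each $t\in\mathcal J$. So rank $n_\theta$ is attainable if $\beta(s)\le M(|\mathcal J|-s)$ for $0\le s\le n$. This holds at $s=0$ and $s=n$ by hypothesis, and in between by convexity.

Thus some $n_\theta\times n_\theta$ minor of the Jacobian is a nonzero rational function. For almost every $(A,B,y)$, the corresponding components of $f$ form a map that is a local diffeomorphism outside a null set. Its critical values are null by Sard's theorem, and so is their preimage. Hence, for almost every $\bar Q$, the fiber of $f$ through $\bar Q$ is countable.

That fiber does not depend on $y_{t_0,1}$. Each of its members with $\hat G_{t_0}\ne G_{t_0}$ satisfies (5) only for a null set of $y_{t_0,1}$. (A similar use of redundant measurements is known in graph rigidity [17].) All exceptional sets are semialgebraic, so Fubini's theorem applies. For almost every $(A,B,\theta)$, every solution therefore almost surely has $\hat G_{t_0}=G_{t_0}$, for each $t_0\le K$. Since $K\ge n$ and $T=1$, (8) gives $\hat{\bar Q}=\bar Q$. ∎

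### 4.2 Error analysis

Suppose that only perturbed values $\tilde x_{k,i},\tilde u_{k,i}$ are available, and let $\varepsilon$ be the Euclidean norm of all observation errors. Let $\mathcal K\subset\Theta_\kappa$ be a compact set that contains $\theta$ and on which $\operatorname{tr}R$ is constant. Define

$$
\tilde\theta\in\arg\min_{\hat\theta\in\mathcal K}\ \sum_{k,i}\|\tilde u_{k,i}-\pi_k(\hat\theta,\tilde x_{k,i})\|^2 . \tag{13}
$$

**Theorem 3.** *Let the hypotheses of Theorem 1 hold, and suppose that the cost does not split. With probability one there is a finite $C$, depending on the exact trajectories but not on the observation errors, such that*

$$
\|\tilde\theta-\theta\|\le C\varepsilon .
$$

*If $\kappa=0$, the estimate $-\tilde Q^{-1}\tilde q$ of $d$ obeys a bound of the same form.*

*Proof.* Let $f(\hat\theta)$ collect the left sides of (5). By Theorem 1, almost surely $\theta$ is its only zero in $\mathcal K$.

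Repeat Section 3.3 with $D_t=\delta G_t$, where $\delta\theta$ ranges over the $n_\theta$-dimensional space $\operatorname{tr}\delta R=0$. Lemma 2(ii) replaces Lemma 2(i). Each fiber in the argument for (3a) now lies in a translate of the space $W$ of Lemma 4. The same count shows that, almost surely, the equations $\delta G_t\bar y_{t,i}=0$ imply $\delta G_t=0$ for all $t$. Lemma 3 and the trace condition then give $\delta\theta=0$.

So $f$ has an injective derivative at $\theta$ on the normalized space. By compactness, $\|f(\hat\theta)\|\ge c\|\hat\theta-\theta\|$ on $\mathcal K$ for some $c>0$. Since

$$
u_{k,i}-\pi_k(\hat\theta,x_{k,i})=(I+\hat G_t\bar B)^{-1}(\hat G_t-G_t)\bar y_{t,i},
$$

the residual vector of the exact data obeys the same lower bound, with another constant.

The policies are affine, with bounded coefficients on $\mathcal K$. The residual vectors of the exact and perturbed data therefore differ by at most $C_1\varepsilon$, uniformly on $\mathcal K$. Optimality in (13) bounds the exact residual at $\tilde\theta$ by $2C_1\varepsilon$, which proves the first claim. The second follows because $-Q^{-1}q$ is smooth on $\Theta_0$. ∎

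## 5 Multi-agent LQT under an unknown topology

Consider the formation model of [5]. There are $N$ agents, each with $n_0$ states and with dynamics $(A_j,B_j)$ satisfying Assumption 2. The matrices $A$ and $B$ are block diagonal, so $n=Nn_0$ and $\nu\le n_0$. The weights are

$$
Q=(L+I_N)\otimes I_{n_0},\qquad R=\operatorname{diag}(\phi), \tag{14}
$$

where $L\in\mathbb S^N_+$, $\mathbf 1_N^\top L=0$, and $\phi$ has positive entries. The Laplacian $L$, the vector $\phi$ and the intents $d$ are unknown.

**Corollary 2.** *Suppose that Assumption 3 holds and $K+1\ge(\nu+2)\lceil(n+p+1)/M\rceil$. Then, almost surely, $(L,\phi,d)$ is the only solution of Problem 1 of the form (14), whether or not the cost splits.*

*Proof.* All costs of the form (14) lie in $\Theta_0$. By Theorem 1 and Lemmas 2–3, every solution satisfies (8) for all $j$, with the diagonal matrix $T=R^{-1}\hat R$. In particular, $\hat QB=QBT$.

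Multiplying on the left by $\mathbf 1_N^\top\otimes I_{n_0}$ gives $B_j=B_jT_j$ for each diagonal block $T_j$ of $T$. Hence $T=I$. Then (8) and controllability give $\hat Q=Q$ and $\hat q=q$, and so $\hat d=d$. ∎

For agents of fixed size, a single trajectory of length $O(N)$ therefore suffices.

## 6 Examples

### 6.1 A splitting cost

Take

$$
A=\begin{bmatrix}1&1&0\\0&1&0\\0&0&1\end{bmatrix},\qquad B=R=I_3,\qquad Q=\operatorname{diag}(1,2,1).
$$

The matrix $BR^{-1}B^\top+Q=\operatorname{diag}(2,3,2)$ is positive definite and does not commute with $A$. So condition (ii) of [5, Theorem 1] holds. However, the third coordinate is decoupled, and $\hat Q=\operatorname{diag}(1,2,2)$, $\hat R=\operatorname{diag}(1,1,2)$ give the same policy. That condition alone does not ensure uniqueness up to scale, which is why Theorem 1 uses Definition 1.

### 6.2 Formation control

The formation example of [5] has six planar single integrators, so $n=p=12$ and $\nu=1$. It is identified there from 13 trajectories with $K=24$. The condition of Corollary 2 reads $K+1\ge3\lceil25/M\rceil$. Under Assumption 3, four trajectories suffice at the same horizon, and one trajectory suffices when $K\ge74$.

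## 7 Conclusions

For a known controllable plant with an invertible state matrix and independent inputs, process noise with a density allows the number of trajectories to be traded for their length, down to a single trajectory. The weights of a non-splitting cost are then almost surely determined up to scale, and its target is determined modulo the kernel of the state weight. For plants of minimal controllability index and a fixed number of inputs, the required horizon has been found to leading order.

Two limitations remain. Problem (13) is in general nonconvex, and no polynomial-time method for solving it is claimed. The constant in Theorem 3 is not quantified, and it may be large when the gains converge quickly. Efficient recovery from few trajectories is left open.

## References

[1] R. E. Kalman. When is a linear control system optimal? *Journal of Basic Engineering*, 86, 1964.

[2] H. Zhang, J. Umenberger, X. Hu. Inverse optimal control for discrete-time finite-horizon linear quadratic regulators. *Automatica*, 110, 2019. arXiv:1810.12590.

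[3] C. Yu, Y. Li, H. Fang, J. Chen. System identification approach for inverse optimal control of finite-horizon linear quadratic regulators. *Automatica*, 129, 2021.

[4] H. Zhang, A. Ringh. Statistically consistent inverse optimal control for discrete-time indefinite linear-quadratic systems. *Automatica*, 166:111705, 2024.

[5] Y. Li, C. Yu, H. Fang, J. Chen. Inverse optimal control for linear quadratic tracking with unknown target states. arXiv:2402.17247, 2024.

[6] R. Cheng, C. Yu, Y. Li. Data-driven inverse optimal control for linear quadratic tracking with unknown target states. *Automatica*, 2026.

[7] M. Yu, Y.-H. Ni. Structure and conditioning in finite-horizon continuous-time inverse linear quadratic regulation with unknown dynamics. arXiv:2608.11932, 2026.

[8] Z. Jin, J. Li, D. Fridovich-Keil. Characterizing identifiability and generalization for inverse receding-horizon linear-quadratic regulator problems. arXiv:2609.14053, 2026.

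[9] W. Jin, D. Kulić, S. Mou, S. Hirche. Inverse optimal control from incomplete trajectory observations. *International Journal of Robotics Research*, 40, 2021.

[10] C. Qu, J. He, X. Duan. 3DIOC: Direct data-driven inverse optimal control for LTI systems. arXiv:2409.10884, 2024.

[11] E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12, 2002.

[12] D. P. Bertsekas. *Dynamic Programming and Optimal Control*. Athena Scientific, 2012.

[13] F. Jean, S. Maslovskaya. Inverse optimal control problem: the linear-quadratic case. *IEEE Conference on Decision and Control*, 2018.

[14] D. R. Vaughan. A nonrecursive algebraic solution for the discrete Riccati equation. *IEEE Transactions on Automatic Control*, 15, 1970.

[15] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*, Sections 2.8, 2.9 and 9.3. Springer, 1998.

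[16] H. Perfect. Independence spaces and combinatorial problems. *Proceedings of the London Mathematical Society* (3), 19, 1969.

[17] S. Tanigawa. Sufficient conditions for the global rigidity of graphs. *Journal of Combinatorial Theory, Series B*, 113, 2015.
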